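# Learning Monotone Games from Comparisons with Power-Law Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the players of a monotone game can reach a Nash equilibrium when each of them can only tell which of a few of its own actions is best. Such feedback reveals the direction of each player's gradient and hides its length. For Lipschitz monotone games, the best bound we know of in the literature that applies to this feedback needs a number of rounds exponential in a power of $1/\epsilon$. We give deterministic, uncoupled dynamics whose average equilibrium gap is at most $\epsilon$ after $\exp(O(\log^2(1/\epsilon)))$ rounds. The bound is independent of the dimension and of the number of players. It allows arbitrary compact convex action sets and adversarial feedback errors, and it needs no second derivatives. Each player simply makes a local best response around a power-law average of its own past moves. The proof shows that reversing time in these dynamics amounts to adding a small multiple of the discrete Hilbert transform. We also obtain linear convergence under strong monotonicity, and polynomial rates when gradient lengths are known up to any constant factor. A player with $d$-dimensional actions needs $\widetilde O(\lceil d/\log m\rceil)$ best-of-$m$ queries per round.

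## 1 Introduction

Monotone games (Rosen, 1965) are a standard model of multi-agent learning. They include convex-concave zero-sum games and convex potential games. Their equilibria can be learned at polynomial rates from gradients (Cai et al., 2022) and, under strong monotonicity, from observed costs (Bravo et al., 2018). Both kinds of feedback are numerical. Human participants can often say which option they prefer without being able to say by how much.

**Learning with Preference Feedback.** For a single decision maker this restriction is mild. Comparisons reveal the direction of the gradient, and normalized gradient descent converges at a polynomial rate (Saha et al., 2021, 2023). A Nash equilibrium is also defined by preferences alone, so one may hope for the same in games.

**The Difficulty in Games.** With many players, every block of the gradient field is divided by its own unknown length, and these lengths change from round to round. This destroys monotonicity. Already for the costs $x_1x_2$ and $-x_1x_2$, the observable field $(\operatorname{sign}x_2,-\operatorname{sign}x_1)$ is not monotone. The usual analyses of gradient, extragradient and optimistic play therefore do not apply.

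**Related Works and Limitations.** Barakat (2026) studies continuous games with pairwise preference feedback. That work proves a rate for a coarse ordinal equilibrium notion, and convergence to the Nash set in ordinal potential games. Zero-sum games generally have no ordinal potential. Liu et al. (2026) obtain coarse correlated equilibria from rankings. Goldberg and Marmolejo-Cossío (2018) solve bimatrix games from best responses when one player has a constant number of actions.

The classical method that needs only directions is fictitious play (Robinson, 1951), together with its Frank–Wolfe extension to variational inequalities (Hammond, 1984). Hough (2026) proves its asymptotic convergence for monotone $C^1$ operators, with rates on strongly convex sets. Harks (2026) studies last-iterate rates on polytopes, and bounds the gap of a monotone Lipschitz operator on a general compact convex set by $O((\log\log T/\log T)^{1/3})$. This means $\exp(\widetilde O(\epsilon^{-3}))$ rounds. Fictitious play is known to be slow even in matrix games (Daskalakis and Pan, 2014; Abernethy et al., 2026).

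These results leave open whether Lipschitz monotone games can be learned from preferences in a subexponential number of rounds. We show that they can.

**Our contributions.** Let $V$ be the scale of the game, defined in Section 2.

1. We introduce *Power-Law Play*, which uses only gradient directions. Its average gap after $T$ rounds is $O(V)\,e^{-\Omega(\sqrt{\log T})}$ in every Lipschitz monotone game. Feedback errors enter this bound additively and do not accumulate (Theorem 1).
2. For strongly monotone games with $N$ players and condition number $\kappa$, restarts halve the bound on the distance to equilibrium every $\exp(O(\log^2(2\kappa N)))$ rounds (Theorem 2).
3. If gradient lengths are known up to an adversarial factor $R$, then $(2V/\epsilon)^{O(\log 2R)}$ rounds suffice (Theorem 3).
4. We implement the dynamics with pairwise or best-of-$m$ comparisons. The dependence on dimension and menu size is optimal up to a logarithm (Theorem 5 and Proposition 6).

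Our general bound is quasi-polynomial. We do not know whether a polynomial one is possible.

Some ingredients are classical. Our weights are those of a discrete fractional derivative (see Lubich, 1986), and the constant phase lag of fractional integration goes back to Bode (1945). Summing monotonicity inequalities over all pairs of times is the multiplier method of Zames and Falb (1968), used in optimization by Lessard et al. (2016). Those analyses are quadratic. Unknown gradient lengths lead us to an $\ell^q$ analysis with large $q$.

## 2 Preliminaries and Problem Statement

**Notation.** Norms are Euclidean, $[T]=\{1,\dots,T\}$, $a_+=\max\{a,0\}$, and $\operatorname{avg}_t=\frac1T\sum_{t=1}^T$. The normal cone of a convex set $K$ at $x$ is $\mathcal N_K(x)=\{n:\langle n,x'-x\rangle\le0\ \ \forall x'\in K\}$. Superscripts index players.

### 2.1 Problem Setup

Player $i\in[N]$ has a compact convex action set $K_i\subset\mathbb R^{d_i}$ of diameter at most $D_i>0$. Its cost $f_i$ is differentiable in its own action. Let $K=\prod_iK_i$, $D^2=\sum_iD_i^2$, and $F=(F^1,\dots,F^N)$ with $F^i=\nabla_{x^i}f_i$. We assume that for all $x,x'\in K$,

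$$\langle F(x)-F(x'),x-x'\rangle\ge0,\qquad \|F(x)-F(x')\|\le L\|x-x'\|,\qquad \|F(x)\|\le G .$$

The scale of the game is $V=GD+LD^2$. The game is *$\mu$-strongly monotone* if the inner product above is at least $\mu\|x-x'\|^2$. In that case $\kappa=L/\mu$.

**Direction Feedback.** At a profile $z_t\in K$, player $i$ receives a vector $g_t^i$. The feedback has *tolerance* $\delta$ if there are unknown numbers $\lambda^i_t\ge0$ such that

$$\hat y_t=(\lambda_t^1g_t^1,\dots,\lambda_t^Ng_t^N)\quad\text{satisfies}\quad\|\hat y_t-F(z_t)\|\le\delta .$$

An adaptive adversary may choose both the scales and the errors. When actions are intervals, this is one sign per player, which is the information that Frank–Wolfe uses.

**Menu Feedback.** At a profile $z$, player $i$ proposes at most $m$ actions in $K_i$ and learns one that minimizes $f_i(\cdot,z^{-i})$ among them. The case $m=2$ is a pairwise comparison.

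**Objective.** We measure progress by

$$\operatorname{gap}(x)=\max_{x'\in K}\langle F(x),x-x'\rangle .$$

Monotonicity makes each $f_i$ convex in $x^i$. Hence $\operatorname{gap}(x)$ bounds the sum of the players' gains from unilateral deviations. We want $\operatorname{avg}_t\operatorname{gap}(z_t)\le\epsilon$, so that the profile of a uniformly random round is an $\epsilon$-Nash equilibrium in expectation.

## 3 Monotone Games with Direction Feedback

### 3.1 Proposed Algorithm: Power-Law Play

For $c\in(0,1)$ define

$$b_t=\prod_{l=1}^t\Big(1-\frac cl\Big)\quad(t\ge0),\qquad a_j=b_{j-1}-b_j\quad(j\ge1).$$

The $a_j$ are positive, sum to one, and decay like $j^{-1-c}$. We have $b_t=\sum_{j>t}a_j\le(t+1)^{-c}$, and the binomial series gives $1-\sum_{j\ge1}a_jX^j=(1-X)^c$.

In each round a player averages its past moves with these weights. It then moves to the best nearby action.

> **Algorithm 1: Power-Law Play (PLP)**
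>
> **Input:** $x_0\in K$, exponent $q\ge2$, radius $\eta\in(0,1]$, horizon $T$. Set $c=1/(9q)$.
>
> For $t=1,\dots,T$, each player $i$ does the following.
> 1. Play $z_t^i=\sum_{j=1}^{t-1}a_jx^i_{t-j}+b_{t-1}x_0^i$.
> 2. Receive direction feedback $g_t^i$ at $z_t$.
> 3. Choose $x_t^i\in\arg\min\{\langle g_t^i,x\rangle: x\in K_i,\ \|x-z_t^i\|\le\eta D_i\}$.

A player needs no information about the others, and does not need $L$ or $G$.

**Theorem 1 (Convergence of Algorithm 1 for Lipschitz Monotone Games).** *Let $k\ge1$. Run PLP with $q=2k$, $\eta=3^{-k}$ and $T\ge3^{36k^2}$, under direction feedback of tolerance $\delta$. Then*

$$\operatorname{avg}_t\operatorname{gap}(z_t)\le 5\cdot3^{-k}\,V+4\delta D .$$

*In particular, for $\epsilon\le V$ and $\delta\le\epsilon/(8D)$, the average gap is at most $\epsilon$ after $\exp(O(\log^2(2V/\epsilon)))$ rounds.*

*Proof Sketch.* Let $w_t=(z_t-x_t)/\eta$. We sum the monotonicity inequality over all pairs of rounds $s,t$ with weight $a_{|t-s|}$. This pairs $F(x_t)$ with two vectors: the offset of $x_t$ from the average of its past, and its offset from the average of its future.

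The first offset is $-\eta w_t$. For every player it points against the gradient, whatever the gradient's length. No player controls the second offset, but it equals $-\eta(w+Ew)_t$, where $E$ is close to $\pi c$ times the discrete Hilbert transform.

The operator $E$ has norm at most $1/3$ on $\ell^q$. So, for each player, $Ew$ exceeds the size of a full step in at most a $3^{-q}$ fraction of the rounds. In all other rounds the unknown length multiplies a term of the right sign. The total is bounded by end effects of order $T^{-c}/\eta$, so the gradients must be small on average, once their components normal to $K$ are accounted for. Appendix A.2 has the complete proof. ∎

**Remark 1 (Local best responses).** Step 3 may be replaced by minimizing $f_i(\cdot,z_t^{-i})$ itself over the same set. By first-order optimality, this is Step 3 with $g_t^i=F^i(x_t^i,z_t^{-i})$, which has tolerance $\delta=\eta LD$. The average gap is then at most $9\cdot3^{-k}V$.

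### 3.2 Improved Convergence Rates with Strong Monotonicity

A strongly monotone game has a unique equilibrium $x^*$. We restart PLP on shrinking neighborhoods, and allow $x^*$ to lie on the boundary of $K$.

> **Algorithm 2: Restarted PLP**
>
> **Input:** $x_0\in K$, accuracy $\epsilon$. Set $\Delta=\sqrt{GD/\mu}$, $\eta=1/(432\kappa N)$, $q=2\log_3(\sqrt N/\eta^2)$ and $T=\lceil\eta^{-18q}\rceil$.
>
> While $\Delta>\epsilon$:
> 1. Run PLP from $x_0$ on the sets $K_i'=\{x\in K_i:\|x-x_0^i\|\le\Delta\}$, with diameter bounds $2\Delta$.
> 2. Set $x_0\leftarrow\operatorname{avg}_tx_t$ and $\Delta\leftarrow\Delta/2$.
>
> **Return** $x_0$.

**Theorem 2 (Convergence of Algorithm 2 for Strongly Monotone Games).** *Suppose the game is $\mu$-strongly monotone and the tolerance is $\delta\le\mu\epsilon/(216\sqrt N)$. Then Algorithm 2 returns a point within distance $\epsilon$ of $x^*$. The number of rounds is at most*

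$$\exp\big(O(\log^2(2\kappa N))\big)\cdot\log\Big(2+\frac{GD}{\mu\epsilon^2}\Big).$$

The proof is in Appendix A.3.

### 3.3 Polynomial Rates with Rough Magnitudes

One of the two logarithms in Theorem 1 pays for knowing nothing about gradient lengths. Call the feedback *$R$-calibrated* if $\delta=0$ and every $\lambda_t^i$ lies in $[1,R]$. The scales may still vary adversarially over players and rounds. Put $M_i=GD_i/D$ and replace Step 3 of PLP by

$$x_t^i=\arg\min_{x\in K_i}\Big\{\langle g_t^i,x\rangle+\frac{\eta D_iM_i}{q}\Big\|\frac{x-z_t^i}{\eta D_i}\Big\|^q\Big\}.\tag{1}$$

**Theorem 3 (Convergence with Calibrated Feedback).** *Let $\epsilon\le V$, $q=\max\{2,\log_2R\}$, $\eta=(\epsilon/(10V))^2$ and $T\ge(10V/\epsilon)^{36q}$. Under $R$-calibrated feedback, PLP with the step (1) satisfies $\operatorname{avg}_t\operatorname{gap}(z_t)\le\epsilon$.*

The proof is in Appendix A.4.

## 4 Monotone Games with Pairwise and Multiway Comparisons

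### 4.1 Proposed Algorithm: PLP with Menus

By passing to affine hulls, we may assume that $K_i$ contains a known ball with center $p_i$ and radius $\rho_i>0$.

We obtain direction feedback by combining two known devices. A gradient direction can be recovered from sign tests by a tournament and binary searches (Zhang and Li, 2024; see also Karabag et al., 2021). The winner of a hypercube-shaped menu answers $\lfloor\log_2m\rfloor$ sign tests at once (Saha et al., 2023).

**Lemma 4 (Directions from Menus).** *Let $z\in K$ and $\xi\in(0,1]$. Using $O(\lceil d_i/\log m\rceil\log(2d_i/\xi))$ menu queries, player $i$ can deterministically find $g^i$ such that, for some $\lambda^i\ge0$,*

$$\|\lambda^ig^i-F^i(z)\|\le\xi\big(\|F^i(z)\|+LD_i\big).$$

The procedure and its proof are in Appendix B.

**Theorem 5 (Learning from Comparisons).** *For every $m\ge2$ and $\epsilon\le V$, there are deterministic uncoupled dynamics with menu feedback that achieve $\operatorname{avg}_t\operatorname{gap}(z_t)\le\epsilon$. The total number of queries of player $i$ is at most*

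$$\Big\lceil\frac{d_i}{\log m}\Big\rceil\,\log(2d_i)\,\exp\big(O(\log^2(2V/\epsilon))\big).$$

*In a strongly monotone game, Theorem 2 holds with $O\big(\lceil d_i/\log m\rceil\log(2+d_iN(G+LD)/(\mu\epsilon))\big)$ queries by player $i$ per round.*

*Proof.* By Minkowski's inequality, Lemma 4 gives direction feedback of tolerance $\xi(G+LD)$. With $\xi=3^{-k}$, Theorem 1 bounds the average gap by $9\cdot3^{-k}V$. Take $k=\lceil\log_3(9V/\epsilon)\rceil$. For the second claim, take $\xi=\min\{1,\ \mu\epsilon/(216\sqrt N(G+LD))\}$. ∎

**Remark 2 (Imprecise and ordinal preferences).** The winner of a menu need only be optimal up to an inverse-polynomial slack, given in Appendix B. Also, exact answers are unchanged if $f_i(\cdot,x^{-i})$ is composed with a strictly increasing function, even one that depends on $x^{-i}$. It is therefore enough that the preferences have *some* Lipschitz monotone representation, in which the gap is then measured.

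### 4.2 Lower Bound

The factor $d_i/\log m$ is needed even for one player. This is the counting bound of Saha et al. (2023), restated for our objective.

**Proposition 6.** *Let $N=1$, let $K$ be the unit ball of $\mathbb R^d$, and let $f(x)=\frac12\|x-x^*\|^2$ for an unknown $x^*\in K$. Suppose an algorithm makes $n$ menu queries and, for every $x^*$, outputs $x$ with $\mathbf E\operatorname{gap}(x)\le\epsilon$. Then $n\log_2m\ge\frac d2\log_2\frac1{2\epsilon}-1$.*

*Proof.* Since $\operatorname{gap}(x)\ge\|x-x^*\|^2$, the output is within $\sqrt{2\epsilon}$ of $x^*$ with probability at least $1/2$. Once the algorithm's randomness is fixed, it has at most $m^n$ possible outputs. For uniform $x^*$, that probability is therefore at most $m^n(2\epsilon)^{d/2}$. ∎

## 5 Perspective

Players who can only compare their own nearby actions can learn any Lipschitz monotone game in quasi-polynomially many rounds, independently of the size of the game. The dynamics achieve this through a long memory, which keeps the past and the future of the trajectory nearly symmetric.

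The main remaining question is whether the rate $e^{-\Omega(\sqrt{\log T})}$ is optimal for this class. We have no superpolynomial lower bound. Our constants are large and we have not optimized them. It would also be useful to have a last-iterate guarantee without strong monotonicity.

## A Appendix for Section 3

### A.1 Key Lemmas

We use one external result, the sharp form of M. Riesz's inequality.

**Fact (Bañuelos and Kwaśnicki, 2019).** *For $2\le q<\infty$, the operator $(Hv)_t=\frac1\pi\sum_{n\ne0}v_{t-n}/n$ has norm $\cot(\pi/(2q))\le2q/\pi$ on $\ell^q(\mathbb Z)$.*

Fix $q\ge2$, $c=1/(9q)\le1/18$, and any points $x_0,\dots,x_T\in K$. For $t\in[T]$, define $z_t$ as in Algorithm 1 and let $w_t=(z_t-x_t)/\eta$. Extend both sequences to $\mathbb Z$ as follows:

- $w_t=0$ for $t\notin[T]$;
- $x_t=x_0$ for $t\le0$;
- $x_t=\sum_{j\ge1}a_jx_{t-j}$ for $t>T$.

Every $x_t$ then lies in $K$, and

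$$x_t-\sum_{j\ge1}a_jx_{t-j}=-\eta w_t\qquad(t\in\mathbb Z).\tag{2}$$

For a finitely supported sequence $v$, define

$$(Ev)_t=\sum_{n\in\mathbb Z}h_nv_{t-n}-v_t,\qquad h_n=\frac{\sin\pi c}{\pi(n+c)} .$$

**Lemma 7 (Time Reversal).** *For all $t\in\mathbb Z$,*

$$x_t-\sum_{j\ge1}a_jx_{t+j}=-\eta\,(w+Ew)_t .$$

*Moreover, $\sum_{t\in\mathbb Z}\|(w+Ew)_t\|^2=\sum_{t\in\mathbb Z}\|w_t\|^2$.*

*Proof.* We argue one coordinate at a time. The sequence $u_t=x_t-x_0$ vanishes for $t\le0$. By (2),

$$\sum_tu_tX^t=-\eta(1-X)^{-c}P(X),\qquad P(X)=\sum_{t=1}^Tw_tX^t .$$

The $t$-th coefficient of $(1-X)^{-c}$ is $\prod_{l=1}^t(1-\frac{1-c}l)\le(t+1)^{c-1}$. Since $c<1/2$, we get $u\in\ell^2$, with Fourier transform $-\eta(1-e^{\mathrm i\omega})^{-c}P(e^{\mathrm i\omega})$.

The left side of the claim equals $u_t-\sum_ja_ju_{t+j}$. As $a\in\ell^1$, its transform is that of $u$ multiplied by $(1-e^{-\mathrm i\omega})^c$. For $0<\omega<2\pi$ we have $1-e^{\mathrm i\omega}=2\sin(\omega/2)\,e^{\mathrm i(\omega-\pi)/2}$. Therefore

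$$\frac{(1-e^{-\mathrm i\omega})^c}{(1-e^{\mathrm i\omega})^c}=e^{\mathrm ic(\pi-\omega)},\qquad\text{and}\qquad\frac1{2\pi}\int_0^{2\pi}e^{\mathrm ic(\pi-\omega)}e^{-\mathrm in\omega}\,d\omega=h_n .$$

This proves the identity. The multiplier has modulus one, so Parseval's identity gives the second claim. ∎

**Lemma 8 (Reversal Changes Little).** *Every finitely supported sequence of Euclidean vectors satisfies*

$$\sum_{t\in\mathbb Z}\|(Ev)_t\|^q\le3^{-q}\sum_{t\in\mathbb Z}\|v_t\|^q .$$

*Proof.* Consider scalar sequences first. The operator $E-\sin(\pi c)H$ is a convolution. Its kernel at $0$ has absolute value $1-\frac{\sin\pi c}{\pi c}\le\pi^2c^2/6$. At $n\ne0$ its absolute value is

$$\frac{\sin\pi c}{\pi}\cdot\frac{c}{|n|\,|n+c|}\le\frac{c^2}{(1-c)n^2}.$$

The kernel thus has $\ell^1$ norm at most $6c^2$. By the Fact and Young's inequality, the norm of $E$ on $\ell^q$ is at most $2cq+6c^2\le3cq=1/3$.

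For vectors, apply the scalar bound to $(\langle Z,v_t\rangle)_t$, where $Z$ is a standard Gaussian vector, and take expectations. This suffices because $\mathbf E|\langle Z,v\rangle|^q$ is a fixed multiple of $\|v\|^q$. ∎

Now take any $\hat y_t$ with $\|\hat y_t-F(z_t)\|\le\delta$ and any $n_t\in\mathcal N_K(x_t)$, for $t\in[T]$. Define the *residual* and its size by

$$r_t=\hat y_t+n_t,\qquad S_t=\sum_iD_i\|r_t^i\| .$$

Every $x'\in K$ satisfies $\langle n_t,x_t-x'\rangle\ge0$, so

$$\langle\hat y_t,x_t-x'\rangle\le\langle r_t,x_t-x'\rangle\le S_t .\tag{3}$$

It follows that

$$\operatorname{gap}(z_t)\le S_t+\delta D+\|\hat y_t\|\,\|z_t-x_t\| .\tag{4}$$

**Lemma 9 (Monotonicity over All Pairs).** *Suppose $\|w_t\|\le W$ and $\langle F(x_t),x_s-x_t\rangle\le B$ for all $t\in[T]$ and $s\in\mathbb Z$. Then*

$$\operatorname{avg}_t\langle r_t,\,2w_t+(Ew)_t\rangle\le\frac{3B}{\eta T^c}+2(\eta LW+\delta)W .$$

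*Proof.* Adding (2) and Lemma 7 gives

$$\sum_{s\ne t}a_{|t-s|}(x_t-x_s)=-\eta\big(2w_t+(Ew)_t\big).$$

Let $y_t=F(x_t)+n_t$. Take the inner product with $y_t$ and sum over $t\in[T]$. The left side becomes

$$\sum_{1\le s<t\le T}a_{t-s}\langle y_t-y_s,x_t-x_s\rangle+\sum_{t\in[T]}\ \sum_{s\notin[T]}a_{|t-s|}\langle y_t,x_t-x_s\rangle .$$

The first sum is nonnegative because $F$ and $\mathcal N_K$ are monotone. In the second sum each inner product is at least $-B$, since $\langle n_t,x_t-x_s\rangle\ge0$. The weights in that sum total

$$\sum_{t=1}^T(b_{t-1}+b_{T-t})\le2\sum_{t=1}^Tt^{-c}\le3T^{1-c}.$$

Hence $\operatorname{avg}_t\langle y_t,2w_t+(Ew)_t\rangle\le3B/(\eta T^c)$.

It remains to replace $y_t$ by $r_t$. We have $\|y_t-r_t\|=\|F(x_t)-\hat y_t\|\le\eta LW+\delta$. By Cauchy–Schwarz and the second claim of Lemma 7,

$$\operatorname{avg}_t\|2w_t+(Ew)_t\|\le W+\big(\operatorname{avg}_t\|(w+Ew)_t\|^2\big)^{1/2}\le2W .\qquad∎$$

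**Lemma 10 (Residuals of PLP).** *In a run of Algorithm 1, the normal vectors $n_t$ can be chosen so that the following hold.*

*(a) $\|r_t\|\le\|\hat y_t\|$ and $\eta S_t\le\langle\hat y_t,z_t-x_t\rangle$.*

*(b) If $\|r_t\|\le\Gamma$ for all $t\in[T]$, and $B$ is as in Lemma 9, then*

$$\operatorname{avg}_tS_t\le\frac{3B}{\eta T^c}+2(\eta LD+\delta)D+3^{-q/2}\,\Gamma D .$$

*Proof.* Write $w_t^i=D_iv_t^i$. Then $\|v_t^i\|\le1$ and $\|w_t\|\le D$.

Since $\lambda_t^i\ge0$, the point $x_t^i$ minimizes $\langle\hat y_t^i,\cdot\rangle$ over the intersection of $K_i$ with a ball centered at $z_t^i\in K_i$. The set $K_i$ meets the interior of this ball, so the normal cone of the intersection is the sum of the two normal cones. Hence there are $n_t^i\in\mathcal N_{K_i}(x_t^i)$ and $\nu\ge0$ with

$$r_t^i=\hat y_t^i+n_t^i=\nu\,v_t^i,\qquad\text{where }\nu=0\text{ unless }\|v_t^i\|=1 .$$

In both cases $\langle r_t^i,v_t^i\rangle=\|r_t^i\|$. Also $\langle n_t^i,v_t^i\rangle\le0$, because $z_t^i\in K_i$. Therefore $\|r_t^i\|\le\langle\hat y_t^i,v_t^i\rangle$, which gives both parts of (a).

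For (b), let $\theta_t^i=(\|(Ev^i)_t\|-1)_+$. Then

$$\langle r_t,2w_t+(Ew)_t\rangle\ge\sum_iD_i\|r_t^i\|\big(2-\|(Ev^i)_t\|\big)\ge S_t-\sum_iD_i\|r_t^i\|\theta_t^i .$$

Since $q\ge2$, we have $(\theta_t^i)^2\le\|(Ev^i)_t\|^q$. Lemma 8 then gives $\operatorname{avg}_t(\theta_t^i)^2\le3^{-q}$ for each player. By Cauchy–Schwarz,

$$\operatorname{avg}_t\sum_iD_i\|r_t^i\|\theta_t^i\le\Gamma\Big(\sum_iD_i^2\operatorname{avg}_t(\theta_t^i)^2\Big)^{1/2}\le3^{-q/2}\,\Gamma D .$$

Now apply Lemma 9 with $W=D$. ∎

### A.2 Proof of Theorem 1

Here $c=1/(18k)$, so $T^c\ge3^{2k}=\eta^{-2}$ and $3^{-q/2}=\eta$. We may take $B=GD$ and, by Lemma 10(a), $\Gamma=G+\delta$. Lemma 10(b) gives

$$\operatorname{avg}_tS_t\le3\eta GD+2\eta LD^2+2\delta D+\eta(G+\delta)D .$$

By (4), $\operatorname{gap}(z_t)\le S_t+\delta D+\eta(G+\delta)D$. Since $\eta\le1/3$,

$$\operatorname{avg}_t\operatorname{gap}(z_t)\le\eta(5GD+2LD^2)+(3+2\eta)\delta D\le5\eta V+4\delta D .$$

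For the last claim, take $k=\lceil\log_3(10V/\epsilon)\rceil$. ∎

### A.3 Proof of Theorem 2

Define

$$\phi(x)=\langle F(x^*),x-x^*\rangle,\qquad\Psi(x)=\phi(x)+\mu\|x-x^*\|^2 .$$

The affine function $\phi$ is nonnegative on $K$, and $\Psi$ is convex. Strong monotonicity gives $\Psi(x)\le\langle F(x),x-x^*\rangle$.

We show that Algorithm 2 maintains $\Psi(x_0)\le\mu\Delta^2$, which implies $\|x_0-x^*\|\le\Delta$. This holds initially because $\Psi(x_0)\le GD$.

Consider one phase. Let $K'=\prod_iK_i'$ and $D'=2\Delta\sqrt N$, and apply Appendix A.1 to $K'$. By the invariant, $x^*\in K'$. Since $\Delta>\epsilon$, we have $\delta\le\mu\Delta/(216\sqrt N)=\eta LD'$. Hence $\|\hat y_t-F(x^*)\|\le2LD'$.

*Step 1: $\phi$ stays small.* The point $x'=z_t+\eta(x^*-z_t)$ is feasible in Step 3 of PLP for every player. So $\langle\hat y_t,x_t-x'\rangle\le0$. As $\|x_t-x'\|\le2\eta D'$, this gives

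$$\phi(x_t)\le\phi(x')+4\eta LD'^2=(1-\eta)\phi(z_t)+4\eta LD'^2 .$$

Also $\phi(x_0)\le\mu\Delta^2\le4LD'^2$. Each $z_t$, and each $x_s$ with $s>T$, is a convex combination of earlier points. By induction, $\phi\le4LD'^2$ at every $z_t$ and at every $x_s$, $s\in\mathbb Z$.

*Step 2: bounds on $B$ and $\Gamma$.* By Step 1,

$$\langle F(x_t),x_s-x_t\rangle\le\phi(x_s)-\phi(x_t)+LD'^2\le5LD'^2=:B .$$

By Lemma 10(a),

$$\eta S_t\le\phi(z_t)-\phi(x_t)+2\eta LD'^2\le6LD'^2 .$$

All diameter bounds equal $D'/\sqrt N$, so $\|r_t\|\le\sqrt N S_t/D'\le6\sqrt NLD'/\eta=:\Gamma$.

*Step 3: contraction.* The parameters satisfy $T^c\ge\eta^{-2}$ and $3^{-q/2}=\eta^2/\sqrt N$. Lemma 10(b) gives $\operatorname{avg}_tS_t\le(15+4+6)\eta LD'^2$. We also have $\|F(x_t)-\hat y_t\|\le2\eta LD'$. By (3) with $x'=x^*$,

$$\Psi(\operatorname{avg}_tx_t)\le\operatorname{avg}_t\langle F(x_t),x_t-x^*\rangle\le27\eta LD'^2=108\,\eta LN\Delta^2=\mu(\Delta/2)^2 .$$

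The invariant is preserved. There are $O(\log(2+GD/(\mu\epsilon^2)))$ phases, and $\log T=O(q\log(1/\eta))=O(\log^2(2\kappa N))$. ∎

### A.4 Proof of Theorem 3

Write $w_t^i=D_iv_t^i$ as before, and note that $\hat y_t=F(z_t)$. Multiply the optimality condition of (1) by $\lambda_t^i$. This gives $n_t^i\in\mathcal N_{K_i}(x_t^i)$ with

$$r_t^i=F^i(z_t)+n_t^i=\lambda_t^iM_i\|v_t^i\|^{q-2}v_t^i .$$

Since $\langle n_t^i,v_t^i\rangle\le0$ and $\lambda_t^i\ge1$, we have $M_i\|v_t^i\|^{q-1}\le\|F^i(z_t)\|$. Thus $\|v_t^i\|^2\le1+\|F^i(z_t)\|^2/M_i^2$. Multiplying by $D_i^2$ and summing gives $\|w_t\|^2\le2D^2$.

For each player, Hölder's inequality, Lemma 8 and $1\le\lambda_t^i\le R$ give

$$\sum_{t=1}^T\lambda_t^i\|v_t^i\|^{q-1}\|(Ev^i)_t\|\le\frac{R^{1/q}}3\sum_{t=1}^T\lambda_t^i\|v_t^i\|^q\le\frac23\sum_{t=1}^T\lambda_t^i\|v_t^i\|^q .$$

Let $A=\operatorname{avg}_t\langle r_t,w_t\rangle=\operatorname{avg}_t\sum_i\lambda_t^iM_iD_i\|v_t^i\|^q$. The last display shows that $A\le\operatorname{avg}_t\langle r_t,2w_t+(Ew)_t\rangle$. We have $T^c\ge\eta^{-2}$, so Lemma 9 with $W=\sqrt2D$ and $B=GD$ yields

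$$A\le3\eta GD+4\eta LD^2\le4\eta V .$$

Since $\sum_iM_iD_i=GD$, a second use of Hölder's inequality gives

$$\operatorname{avg}_tS_t=\operatorname{avg}_t\sum_i\lambda_t^iM_iD_i\|v_t^i\|^{q-1}\le A^{1-1/q}(R\,GD)^{1/q}\le8\sqrt\eta\,V .$$

By (4), $\operatorname{avg}_t\operatorname{gap}(z_t)\le8\sqrt\eta\,V+\sqrt2\,\eta GD\le10\sqrt\eta\,V=\epsilon$. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 4

Write $d=d_i$, $y=F^i(z)$, $\ell=\lfloor\log_2m\rfloor$ and $J=\lceil\log_2(2d)\rceil$. Set

$$\gamma=\frac{\xi\rho_i}{4\ell J\sqrt d\,D_i},\qquad\zeta=\frac{2\ell L\gamma D_i^2}{\rho_i}=\frac{\xi LD_i}{2J\sqrt d}.$$

We allow the reported winner of a menu to cost up to $L\gamma^2D_i^2$ more than the best option. The procedure uses $\gamma$, but not $\zeta$ or $L$.

**Sign tests.** A *test* of a vector $u$ with $\|u\|\le2$ returns $s\in\{\pm1\}$ such that $s\langle y,u\rangle\ge-\zeta$. To test up to $\ell$ vectors $u_j$ together, offer the menu

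$$z^i+\gamma\Big(p_i+\frac{\rho_i}{2\ell}\sum_j\sigma_ju_j-z^i\Big),\qquad\sigma_j\in\{\pm1\}.$$

It has at most $m$ points. All of them lie in $K_i$, within distance $\gamma D_i$ of $z^i$. On these points, $f_i(\cdot,z^{-i})$ is within $L\gamma^2D_i^2/2$ of its linearization at $z^i$.

Compare the winner $\sigma$ with the option obtained by flipping $\sigma_j$. This gives $\frac{\gamma\rho_i}{\ell}\sigma_j\langle y,u_j\rangle\le2L\gamma^2D_i^2$, that is, $\sigma_j\langle y,u_j\rangle\le\zeta$. So $-\sigma_j$ is a valid answer for $u_j$.

**Recovering the direction.**

1. Test each basis vector $e_j$, and let $s_j$ be the answer. Then $y_j':=s_jy_j\ge-\zeta$.
2. Run a knockout tournament on the $y_j'$, with tests $s_je_j-s_{j'}e_{j'}$. It has $J-1$ levels, and each level loses at most $\zeta$. The winner $j^*$ satisfies $\lambda:=y'_{j^*}\ge\max_jy_j'-J\zeta$.
3. For each $j$, start with $[\alpha_j,\beta_j]=[0,1]$. At the midpoint $\theta$, test $s_je_j-\theta s_{j^*}e_{j^*}$. Set $\alpha_j=\theta$ if the answer is $+1$, and $\beta_j=\theta$ otherwise. Do this $I=\lceil\log_2(\sqrt d/\xi)\rceil$ times.

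Output $g^i=(s_j\alpha_j)_{j\in[d]}$.

The inequalities $\alpha_j\lambda-J\zeta\le y_j'\le\beta_j\lambda+J\zeta$ hold initially by Steps 1 and 2, and every test preserves them. At the end, $|y_j'-\alpha_j\lambda|\le2^{-I}\|y\|+J\zeta$. Since $\lambda\ge-\zeta$, replacing $\lambda$ by $\lambda^i=\lambda_+$ adds at most $\zeta$ to each coordinate's error. Therefore

$$\|\lambda^ig^i-y\|\le\sqrt d\,\big(2^{-I}\|y\|+2J\zeta\big)\le\xi\big(\|y\|+LD_i\big).$$

The procedure has $J+I$ stages, each consisting of at most $d$ tests that can be run together. It therefore uses at most $(J+I)\lceil d/\ell\rceil=O(\lceil d/\log m\rceil\log(2d/\xi))$ menus. ∎
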